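# A Maximum-Matching Law for Strongly Convex Federated Submodel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated optimization in which each of $N$ clients has a loss that depends on its own subset of the parameters and is $1$-strongly convex and $\kappa$-smooth in them. The heat $n_m$ of parameter $m$ is the number of clients that hold it. We ask how many exact client gradients must be uploaded for a given assignment of parameters to clients. Give every client slots $k=1,2,\dots$, let a parameter $m$ of that client occupy slot $k$ if $k^2n_m\le\kappa$, and let $\nu$ be the size of a maximum matching of parameters to slots. For every assignment and every relative accuracy $\epsilon\le10^{-5}$, we prove that the answer is $N+\nu$, up to logarithmic factors, in two settings. The first covers all such losses when uploads can be triggered by local tests over polynomially many rounds; tests, downloads and server computation are not charged. The second covers quadratic losses in the ordinary incremental gradient model. There, one algorithm is near-optimal for every group of clients simultaneously, and we also determine the cost of uniform client sampling. The upper bounds come from a minimum vertex cover and the lower bounds from a maximum matching, so König's theorem closes the gap.

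## 1 Introduction

In federated learning [2], a server trains a model from updates computed by many clients. In recommendation and language tasks, a client's data touch only a *submodel*, usually the dense layers and a few rows of an embedding table [3]. Ding et al. [1] observed that the number of clients holding a parameter, its *heat*, varies enormously. They proved that a large heat dispersion $n_{\max}/n_{\min}$ makes the objective ill-conditioned. Their algorithm, FedSubAvg, removes this effect by dividing each coordinate of the update by its heat. A similar scaling appears in [4].

Two lines of work bound the number of client gradients needed after this rescaling. One uses acceleration and variance reduction [5, 6] with non-uniform sampling [7, 8, 9]. It charges each client about $1+\sqrt{\kappa/h}$ gradients, where $h$ is the heat of that client's coldest parameter. The other uses cutting planes. Dong et al. [12] and Ghadiri et al. [13] bound the total by about the sum of the submodel sizes, and for least squares [13] communicates about one vector per client and one per parameter, using more general messages. Cutting planes in one small block have also been combined with acceleration in another, for example for saddle-point problems [14]. The finite-sum lower bounds [9, 10, 11] are free to choose the dimension, and they do not apply to a prescribed collection of submodels.

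This leaves open the question behind [1]: how hard does a given pattern of hot and cold features make the problem? Suppose that all clients share a huge dense layer and that each also holds two rare embedding parameters. Variance reduction pays for the rare parameters as though the whole submodel were cold. Cutting planes pay for every coordinate of the dense layer. Neither cost turns out to be necessary.

We show that the difficulty is measured by a matching number $\nu$. An algorithm can pay once for a parameter and localize it by cuts, or it can pay $\sqrt{\kappa/n_m}$ at every client holding that parameter and rely on acceleration. The cheapest combination is a minimum vertex cover. An adversary can hand each parameter to one of its holders and build independent hard problems. The best allocation is a maximum matching.

Our contributions are the following. They assume exact gradients and losses that are smooth and strongly convex on their own submodels. The lower bounds assume relative accuracy $\epsilon\le10^{-5}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $N$, the model size $M$, $\kappa$ and $1/\epsilon$.

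- With locally triggered uploads, in the spirit of [15, 16], a deterministic algorithm needs $\tilde O(N+\nu)$ uploads for every assignment (Theorem 1).
- Every triggered protocol with polynomially many rounds needs $\tilde\Omega(N+\nu)$ uploads, even with randomization and arbitrary local tests (Theorem 2).
- For quadratic losses no triggers are needed. One algorithm takes $\tilde O(|J|+\nu(J))$ uploads from every client group $J$ at once, where $\nu(J)$ is the matching number of the group. This is near-optimal for each group (Theorems 3 and 4).
- For quadratic losses under uniform client sampling, the optimal number of contacts is $\tilde\Theta(N+N\max_i\nu(\{i\}))$ (Corollary 1).

## 2 Problem Formulation

This section defines the problem, the two kinds of protocols and the matching number.

**Optimization Objective.** Client $i\in[N]$ holds a nonempty index set $S(i)\subseteq[M]$. The server minimizes

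$$F(x)=\sum_{i=1}^N f_i(x_{S(i)}),\qquad x\in\mathbb R^M,$$

whose minimizer is $x^*$ and whose minimum is $F^*$. We write $f_i(x)$ for $f_i(x_{S(i)})$ and pad gradients and Hessians with zeros. The heat of parameter $m$ is $n_m=|\{i:m\in S(i)\}|\ge1$.

**Assumption 1 (Bounded Curvature).** For some $\kappa\ge2$, every $f_i$ is $1$-strongly convex on $\mathbb R^{S(i)}$ and has a $\kappa$-Lipschitz gradient.

Up to scaling, this is the convex case of the bounded Hessian assumption of [1], without requiring second derivatives. Let $P=\operatorname{diag}(n_1,\dots,n_M)$ and $\|x\|_P^2=x^\top Px=\sum_i\|x_{S(i)}\|^2$. Then $F$ is $1$-strongly convex and $\kappa$-smooth in $\|\cdot\|_P$.

**Uploads and Protocols.** The server knows the sets $S(i)$ and $\kappa$, may randomize, and computes exactly with real numbers. An *upload* is a pair $(f_i(y),\nabla f_i(y))$ at a point $y$ chosen by the server. We count only uploads.

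- In a *selection protocol*, the server adaptively chooses each client and point. This is the usual incremental first-order oracle model.
- In a *triggered protocol*, the server sends every client, in each round, a point and a yes/no question about that client's loss. The lowest-indexed client whose answer is yes uploads at its point. The server learns this index and this upload only. If all answers are no, the round is *silent*.

Selection protocols are triggered protocols with constant questions. A protocol is *$\epsilon$-accurate* on a class of instances if its output $\hat x$ satisfies

$$\mathbb E F(\hat x)-F^*\le\epsilon\,(F(0)-F^*)$$

on each of them. Throughout, $0<\epsilon\le1/2$.

**Heat Matching.** Client $i$ has *slots* $(i,k)$ for $k=1,\dots,\lfloor\sqrt\kappa\rfloor$. Join parameter $m$ to slot $(i,k)$ when

$$m\in S(i)\quad\text{and}\quad k^2n_m\le\kappa.$$

For $J\subseteq[N]$, let $\nu(J)$ be the maximum size of a matching between the parameters and the slots of clients in $J$. Put $\nu=\nu([N])$. For $C\subseteq[M]$, define

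$$t_i(C)=\max_{m\in S(i)\setminus C}\big\lfloor\sqrt{\kappa/n_m}\big\rfloor,$$

with $t_i(C)=0$ if $S(i)\subseteq C$.

**Lemma 1.** *For every $J\subseteq[N]$:*

*(a) $\nu(J)=\min_{C\subseteq[M]}\big\{|C|+\sum_{i\in J}t_i(C)\big\}$.*

*(b) There are disjoint sets $B_i\subseteq S(i)$, $i\in J$, such that $\sum_i|B_i|\ge\nu(J)/2$ and $|B_i|^2n_m\le\kappa$ for all $m\in B_i$.*

*Proof.* The smallest vertex cover whose parameter part is $C$ contains exactly the slots $(i,k)$ with $k\le t_i(C)$. König's theorem gives (a). For (b), take a maximum matching. If $q$ parameters are matched to client $i$, keep the $\lceil q/2\rceil$ with the largest slot numbers. Each of those slot numbers is at least $\lceil q/2\rceil$. ∎

## 3 Algorithm Design

We first show why hot and cold parameters must be treated differently, and then give the two algorithms.

### 3.1 The Cost of Treating All Parameters Alike

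**Example 1.** Place $N\ge3$ clients on a ring, and let each adjacent pair share one embedding parameter. Let all clients also share a dense layer of $N^2$ parameters, and take $\kappa=N$.

With full participation, one local step and exact gradients, FedSubAvg is gradient descent in $\|\cdot\|_P$. Its guarantee here is $\tilde O(N^2)$ uploads. Accelerated variance reduction corresponds to $C=\emptyset$ in Lemma 1 and gives $\tilde O(N^{3/2})$. The cover $C=[M]$ has size about $N^2$, and the bound of [12] is $\tilde O(N^3)$.

Now let $C$ be the set of embedding parameters. Then $t_i(C)=1$ for all $i$, so $\nu\le2N$. Both algorithms below therefore need only $\tilde O(N)$ uploads, although the heat dispersion is $N/2$.

### 3.2 Triggered Tilts and Cuts

Fix a set $C$ attaining the minimum in Lemma 1(a) for $J=[N]$. Put

$$\tau_i=1+t_i(C),\qquad Q=|C|+\sum_i\tau_i=N+\nu,\qquad \ell=\ln(256\kappa).$$

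Algorithm 1 halves an upper bound on the optimality gap. It keeps a convex lower model $\psi$ of a growing multiple $AF$, as in Nesterov's estimate sequences [24]. It also keeps an affine minorant $\lambda_i$ of each $f_i$, as in [6], and we write $r_i=f_i-\lambda_i$. The number $W_i$ is the weight of $\lambda_i$ in $\psi$ that may still be revised. The search direction comes from the mean of a log-concave density, as in center-of-gravity methods and in [12].

---

**Algorithm 1: one epoch of triggered tilts and cuts**

**Input:** $x_0$ and $\Delta>0$ with $F(x_0)-F^*\le\Delta$.

1. Every client uploads at $x_0$. Let $\lambda_i$ be the tangent of $f_i$ there.
2. Set $\eta=\Delta/(4\ell Q)$, $x=x_0$, $A=\kappa^{-1/2}$, $W_i=A/\tau_i$ and $\psi=A\sum_i\lambda_i$.
3. While $A<8$, repeat lines 4–7. Then return $x$.
4. Let $\bar z$ be the mean of the density $\pi(z)\propto\exp\big(-[\psi(z)+\tfrac12\|z-x_0\|_P^2]/\eta\big)$.
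5. Set $y_i=(Ax+W_i\bar z)/(A+W_i)$. Ask each client whether
$$(A+W_i)\,r_i(y_i)>A\,r_i(x)+\eta.$$
6. **If the round is silent,** let $g=\sum_i\nabla\lambda_i$ and $a=\min\big\{\min_iW_i,\ \Delta/(\ell A\|g\|_{P^{-1}}^2)\big\}$. Update, in this order,
$$x\leftarrow\frac{Ax+a\bar z}{A+a},\quad \psi\leftarrow\psi+a\sum_i\lambda_i,\quad A\leftarrow A+a,\quad W_i\leftarrow\min\{W_i+a,\ A/\tau_i\}\ \text{ for all } i.$$
7. **If client $i$ uploads at $y_i$,** let $h$ be the tangent of $r_i$ at $y_i$ and let $\beta=(A+W_i)h(y_i)$. Let $\sigma$ be the standard deviation of $W_ih(z)$ under $\pi$.
   - *Tilt,* if $\sigma\le1000\beta$. With $\alpha=\eta/(12\cdot10^6\beta)$, set $\psi\leftarrow\psi+\alpha W_ih$ and $\lambda_i\leftarrow\lambda_i+\alpha h$.
   - *Cut,* otherwise. With $\alpha=5\eta/\sigma$, set $\psi\leftarrow\psi+\alpha W_i\max\{h,0\}$ and then $W_i\leftarrow(1-\alpha)W_i$.

---

The test in line 5 compares a combination of two loss values with a threshold from the server, so clients keep no state. A tilt corrects a stale gradient. A cut handles a correction that varies too much under $\pi$ to be applied linearly. The parameters in $C$ cost $O(\log\kappa)$ uploads each per epoch, however many clients share them. The cap $W_i\le A/\tau_i$ ensures that the number of remaining parameters costs nothing.

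The full protocol starts from $x_0=0$ and $\Delta=\frac12\|\nabla F(0)\|_{P^{-1}}^2$, returning $0$ if $\Delta=0$. It runs $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs. Each starts from the previous output with half the previous $\Delta$.

### 3.3 Learning Cold Curvature for Quadratic Losses

Suppose $f_i(x)=\frac12x^\top H_ix-b_i^\top x+c_i$, and let $I_i$ be the identity on $S(i)$. After one upload at $0$, each upload gives a product $H_iv$. Algorithm 2 starts from the heat preconditioner $P$ and moves rank-one pieces of the client Hessians into it. These are symmetric rank-one updates made client by client, in the spirit of partitioned quasi-Newton methods [23]. Put $\mathcal L=\ln(NM\kappa/\epsilon)$.

---

**Algorithm 2: deflate, then accelerate**

1. Every client uploads at $0$. Set $\hat H=P$, and let $U_i=H_i-I_i$ implicitly.
2. For each client $i$, run lines 3–5 for $k=1,2,\dots$.
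3. Run $O(\mathcal L)$ power iterations with $\hat H^{-1}U_i$ from a $\mathcal N(0,\hat H^{-1})$ start. Call the result $v$, and let $\rho=v^\top U_iv/v^\top\hat Hv$, with $\rho=0$ if $v=0$.
4. If $\rho\le3k^2$, set $\tau_i=k$ and go to the next client.
5. Otherwise let $p=U_iv/\sqrt{v^\top U_iv}$, and set $\hat H\leftarrow\hat H+pp^\top$ and $U_i\leftarrow U_i-pp^\top$.
6. Run the accelerated dual iteration of Appendix C.2, sampling client $i$ with probability proportional to $\tau_i$.

---

Line 4 stops learning a client's curvature once acceleration would cost that client about as much as it has already spent. The algorithm never computes a cover, which is why it can compete with all covers at once.

## 4 Theoretical Analysis

We state the law first for general losses and then for quadratic losses. All results hold for every assignment $(S(i))_{i\le N}$ and every $\kappa\ge2$. All implied constants are absolute.

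### 4.1 The Matching Law with Triggered Uploads

**Theorem 1.** *Under Assumption 1, the protocol of Section 3.2 is deterministic and $\epsilon$-accurate. It uses*

$$O\big((N+\nu)\log\kappa\,\log(\kappa/\epsilon)\big)$$

*uploads and $O\big((N+\nu+\kappa)\log\kappa\,\log(\kappa/\epsilon)\big)$ rounds.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $\epsilon\le10^{-5}$. Suppose a triggered protocol is $\epsilon$-accurate under Assumption 1 and always uses at most $R$ rounds and at most $T$ uploads. Then*

$$T=\Omega\!\left(\frac{N+\nu}{\log(2RN+1)}\right).$$

*Proof.* See Appendix B. ∎

Thus no protocol with polynomially many rounds improves on Theorem 1 by more than logarithmic factors, on any assignment. In particular, heat dispersion does not determine the upload cost. A parameter with $n_m>\kappa$ has no edge in the matching graph, so any number of such parameters can be added without changing $\nu$.

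### 4.2 Simultaneous Optimality for Quadratic Losses

**Theorem 3.** *For quadratic losses satisfying Assumption 1, Algorithm 2 is an $\epsilon$-accurate selection protocol. In every run, simultaneously for all $J\subseteq[N]$, the clients in $J$ make a total of*

$$O\big((|J|+\nu(J)\log\kappa)\,\mathcal L\big)$$

*uploads.*

*Proof.* See Appendix C. ∎

**Theorem 4.** *Let $\epsilon\le10^{-5}$ and $J\subseteq[N]$. Suppose a selection protocol is $\epsilon$-accurate for quadratic losses satisfying Assumption 1. Then on some such instance, the expected number of uploads from $J$ is $\Omega(|J|+\nu(J))$.*

*Proof.* See Appendix D. ∎

Theorem 4 allows unlimited uploads from outside $J$. So, up to logarithmic factors, no protocol can lower one group's worst-case load below that of Algorithm 2, even by shifting work to the other clients.

### 4.3 The Price of Uniform Client Sampling

FedSubAvg samples its participants uniformly. To model this, let each contact draw a client independently and uniformly. The server sees who was drawn and then chooses the point for one upload.

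**Corollary 1.** *For quadratic losses satisfying Assumption 1 and $\epsilon\le10^{-5}$, the optimal number of uniformly sampled contacts is*

$$\tilde\Theta\Big(N+N\max_i\nu(\{i\})\Big).$$

*Proof.* See Appendix E. ∎

Let $k_i$ be the largest $k$ such that client $i$ holds $k$ parameters of heat at most $\kappa/k^2$. These parameters fit in slots $1,\dots,k_i$, and Lemma 1(b) gives $k_i\le\nu(\{i\})\le2k_i$. A few cold parameters per client are therefore nearly free, even under uniform sampling. One client with many of them slows down everyone.

## 5 Evaluation of the Matching Number

We evaluate $\nu$ exactly on three families of assignments. No experiments are involved.

**Private parameters.** If all heats equal $1$, then $\nu=\sum_i\min\{|S(i)|,\lfloor\sqrt\kappa\rfloor\}$. With $M=N\lfloor\sqrt\kappa\rfloor$, an even split gives $\nu=M$, while giving all but $N-1$ parameters to one client gives $\nu<N+\sqrt\kappa$. Even the full list of heats therefore does not determine the complexity.

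**Balanced assignments.** If all clients hold equally many parameters of each heat, then

$$\nu=\min_{t=0,1,2,\dots}\Big\{Nt+\#\{m:(t+1)^2n_m\le\kappa\}\Big\}.$$

Each term is the size of a cover. For the reverse inequality, merge parameters of equal heat and merge slots of equal number. The neighborhoods in the merged graph are nested, so its maximum flow equals the displayed minimum. Spreading this flow evenly over the original edges gives a fractional matching of the same size, and bipartite matching polytopes are integral.

**A dense layer with an embedding table.** Take $d$ parameters held by everyone and $p$ parameters of heat $n$, spread evenly over the clients. Then

$$\nu=\min\Big\{d+p,\quad p+N\big\lfloor\sqrt{\kappa/N}\big\rfloor,\quad N\big\lfloor\sqrt{\kappa/n}\big\rfloor\Big\}.$$

The middle term treats the two layers differently. In Example 1 it is polynomially smaller than both other terms.

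## 6 Conclusion

The number of gradient uploads in smooth, strongly convex submodel optimization is $\tilde\Theta(N+\nu)$ for every assignment, both for general losses with triggers and for quadratic losses without them.

The results have three limits. For non-quadratic losses without triggers, we prove only the lower bound. Algorithm 1 is not practical as stated, since it uses exact moments of log-concave densities and tests every client in every round. Finally, our uploads are exact gradients, so stochastic gradients and arbitrary messages, such as local minimizers, are outside the model.

## References

1. Y. Ding, C. Niu, F. Wu, S. Tang, C. Lv, Y. Feng, G. Chen. Federated submodel optimization for hot and cold data features. NeurIPS, 2022.
2. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
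3. C. Niu et al. Secure federated submodel learning. arXiv:1911.02254.
4. J. Konečný, B. McMahan, D. Ramage, P. Richtárik. Federated optimization: distributed machine learning for on-device intelligence. arXiv:1610.02527.
5. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
6. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
7. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
8. Y. Nesterov, S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. SIAM J. Optim., 2017.
9. N. Wang, S. Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524.
10. A. Agarwal, L. Bottou. A lower bound for the optimization of finite sums. ICML, 2015.
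11. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
12. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022.
13. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
14. I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
15. T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: lazily aggregated gradient for communication-efficient distributed learning. NeurIPS, 2018.
16. Y. J. Cho, J. Wang, G. Joshi. Towards understanding biased client selection in federated learning. AISTATS, 2022.
17. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
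18. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
19. G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory, 2017.
20. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
21. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
22. J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl., 1992.
23. A. Griewank, Ph. Toint. Partitioned variable metric updates for large structured optimization problems. Numer. Math., 1982.
24. Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

## Appendix A. Proof of Theorem 1

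### A.1 Additional Notation and Standard Facts

A nonnegative $\kappa$-smooth function $r$ satisfies $\|\nabla r\|_*^2\le2\kappa r$, where $\|\cdot\|_*$ is the dual norm. We also use two facts about log-concave laws.

First, let $Z$ be a real log-concave variable with mean $0$ and variance $\sigma^2>0$. By [20, Section 5], $\Pr(Z\ge0)\ge1/e$, the density of $Z$ is at most $1/\sigma$, and $\Pr(|Z|>t\sigma)\le e^{1-t}$. The tail bound gives $\mathbb E|Z|^p\le e\,p!\,\sigma^p$. Hence

$$\Pr(Z\ge\sigma/5)\ge\tfrac16,\qquad \ln\mathbb Ee^{sZ}\le6s^2\sigma^2\quad\text{if }|s|\sigma\le\tfrac12. \tag{1}$$

Second, let $\gamma=\mathcal N(x_0,\eta P^{-1})$. Any law with a log-concave density relative to $\gamma$ has covariance at most $\eta P^{-1}$ [21]. Applying this to the exponential tilts of $\pi$ and integrating twice gives

$$\ln\mathbb E_\pi e^{\langle w,z-\bar z\rangle}\le\tfrac\eta2\|w\|_{P^{-1}}^2\quad\text{for all }w. \tag{2}$$

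Define a comparison law $q=\mathcal N(x^*,\Sigma)$. Here $\Sigma$ is diagonal, with $\Sigma_{mm}=\eta/(\kappa n_m)$ for $m\in C$ and $\Sigma_{mm}=\eta/n_m$ otherwise. By the definition of $\tau_i$,

$$\Sigma_{mm}\le\eta\tau_i^2/\kappa\quad\text{for all }m\in S(i). \tag{3}$$

Put

$$V=-\eta\ln\mathbb E_\gamma e^{-\psi/\eta},\qquad \Xi=\mathbb E_q\psi-\psi(x^*),\qquad D=\sum_i\ln\frac{A}{\tau_iW_i}.$$

Adding a function $\varphi$ to $\psi$ changes $V$ by $-\eta\ln\mathbb E_\pi e^{-\varphi/\eta}$. If $\varphi$ is affine, it leaves $\Xi$ unchanged. Our potential is

$$\Phi=A\Big(F(x)+\sum_ir_i(x)\Big)-V+\Xi+4\eta D.$$

Finally, let $G=F(x)-F^*+\sum_ir_i(x)$.

### A.2 Key Lemmas

**Lemma 2.** *Throughout an epoch, $\psi$ is convex, $r_i\ge0$, $0<W_i\le A/\tau_i$, $A<16$, and*

$$\psi\le AF-\sum_iW_ir_i. \tag{4}$$

*In line 7, $\beta>\eta$ and $h(\bar z)>0$.*

*Proof.* The invariants hold initially. A silent round preserves them because $\sum_i\lambda_i=F-\sum_ir_i$ and $a\le A<8$.

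In line 7, $h$ is affine, $h\le r_i$ and $h(y_i)=r_i(y_i)$. The client's positive answer gives

$$\beta=Ah(x)+W_ih(\bar z)>Ar_i(x)+\eta. \tag{5}$$

So $\beta>\eta$, $h(\bar z)>0$ and $0<\alpha<1/200$. A tilt replaces $r_i$ by $r_i-\alpha h\ge(1-\alpha)r_i\ge0$ and adds $\alpha W_ih$ to both sides of (4). A cut adds $\alpha W_i\max\{h,0\}$ to the left side and the larger function $\alpha W_ir_i$ to the right side. ∎

**Lemma 3.** *Initially $\Phi\le\Delta$. At all times, $\Phi\ge AG-\Delta-\frac\eta2|C|\ln\kappa$.*

*Proof.* Initially $\psi$ is affine, $D=0$ and $r_i(x_0)=0$. A Gaussian integral gives $\Phi=\frac1{2\kappa}\|\nabla F(x_0)\|_{P^{-1}}^2\le\Delta$.

At any time, the Gibbs variational inequality and (4) give

$$V\le\mathbb E_q\psi+\eta\,\mathrm{KL}(q\|\gamma)\le AF^*+\Xi+\tfrac12\|x^*-x_0\|_P^2+\tfrac\eta2|C|\ln\kappa.$$

Strong convexity gives $\frac12\|x^*-x_0\|_P^2\le\Delta$, and $D\ge0$. ∎

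**Lemma 4.** *Let $\delta D$ and $\delta\Phi$ be the changes in a silent round, and let $A$ and $W_i$ be the values before it. Then*

$$\sum_i\frac a{W_i}+2\,\delta D\le\frac{2a}A\sum_i\tau_i,\qquad \delta\Phi\le\frac aA\Big(4\eta\sum_i\tau_i+\frac{\Delta}{2\ell}\Big). \tag{6}$$

*Proof.* Let $\delta_i$ be the change in the $i$-th term of $D$. If the new weight is $W_i+a$, then $a\le W_i$ gives

$$\delta_i=\ln(1+a/A)-\ln(1+a/W_i)\le a/A-a/(2W_i).$$

Otherwise the cap is reached, so $\delta_i\le0$ and $2W_i\ge A/\tau_i$. In both cases $a/W_i+2\delta_i\le2\tau_ia/A$, which proves the first inequality.

The function

$$b\mapsto(A+b)\,r_i\!\left(\frac{Ax+b\bar z}{A+b}\right)$$

is convex for $b\ge0$. Since client $i$ answered no, it increases by at most $\eta$ from $b=0$ to $b=W_i$. It therefore increases by at most $\eta a/W_i$ from $0$ to $a$. Since $F+\sum_ir_i=\sum_i\lambda_i+2\sum_ir_i$, the first term of $\Phi$ increases by at most

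$$a\sum_i\lambda_i(\bar z)+2\eta\sum_ia/W_i.$$

By (2), $V$ increases by at least $a\sum_i\lambda_i(\bar z)-\frac{a^2}2\|g\|_{P^{-1}}^2$. Thus

$$\delta\Phi\le2\eta\Big(\sum_i\frac a{W_i}+2\,\delta D\Big)+\frac{a^2}2\|g\|_{P^{-1}}^2.$$

The first inequality and the choice of $a$ finish the proof. ∎

**Lemma 5.** *Every execution of line 7 decreases $\Phi$ by at least $c_0\eta$, where $c_0=1/(24\cdot10^6)$.*

*Proof.* Under $\pi$, the variable $Z=W_i(h(z)-h(\bar z))$ is log-concave with mean $0$ and variance $\sigma^2$, or is identically zero.

In a tilt, $\alpha\sigma/\eta\le1/12000$. By (1) and (5),

$$\delta\Phi=-\alpha Ah(x)-\alpha W_ih(\bar z)+\eta\ln\mathbb Ee^{-\alpha Z/\eta}\le-\alpha\beta+\frac{6\alpha^2\sigma^2}\eta\le-c_0\eta.$$

In a cut, $\alpha<\eta/(200\beta)<1/200$, and only $V$, $D$ and $\Xi$ change.

- The added function is nonnegative. Since $h(\bar z)>0$, it is at least $\eta$ when $Z\ge\sigma/5$. By (1), $V$ increases by at least $-\eta\ln\big(1-(1-e^{-1})/6\big)\ge\eta/10$.
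- $D$ increases by $-\ln(1-\alpha)\le1/199$.
- The vector $\nabla h=\nabla r_i(y_i)$ is supported on $S(i)$, and $\|\nabla h\|^2\le2\kappa r_i(y_i)\le2\kappa\beta/A$. By (3), $W_i\le A/\tau_i$ and $A<8$, the increase of $\Xi$ is at most

$$\alpha W_i\,\mathbb E_q|\langle\nabla h,z-x^*\rangle|\le\alpha W_i\sqrt{\nabla h^\top\Sigma\nabla h}\le\alpha\sqrt{2A\eta\beta}\le4\alpha\beta\le\frac\eta{50}.$$

Altogether, $\delta\Phi\le\eta\big(-\frac1{10}+\frac4{199}+\frac1{50}\big)\le-\eta/20$. ∎

### A.3 Completing the Proof of Theorem 1

Since $a\le A$, the silent rounds of an epoch satisfy

$$\sum\frac aA\le2\sum\ln\Big(1+\frac aA\Big)\le2\ln(16\sqrt\kappa)=\ell.$$

Suppose line 7 has been executed $T$ times so far. Lemmas 3–5 give

$$AG+c_0\eta T\le2\Delta+\frac\Delta2+4\eta\ell\sum_i\tau_i+\frac\eta2|C|\ln\kappa\le\frac52\Delta+4\eta\ell Q\le4\Delta. \tag{7}$$

Hence $T\le16\ell Q/c_0$. Moreover, $F(x)-F^*\le\Delta/2$ once $A\ge8$.

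It remains to bound the number of silent rounds. Both $F-F^*$ and $\sum_ir_i$ are nonnegative and $\kappa$-smooth in $\|\cdot\|_P$, and $g$ is the difference of their gradients. By (7),

$$\|g\|_{P^{-1}}^2\le4\kappa G\le16\kappa\Delta/A.$$

A silent round with $a<\min_iW_i$ therefore has $a\ge1/(16\kappa\ell)$, and there are at most $256\kappa\ell$ such rounds.

Every other silent round has $\sum_ia/W_i\ge1$. The quantity $D$ starts at $0$, stays nonnegative, and increases by at most $1/199$ per upload. Summing the first inequality of (6) shows that there are at most $2\ell Q+T$ such rounds.

Thus an epoch ends after $O(Q\ell)$ uploads and $O((Q+\kappa)\ell)$ rounds. The initial $\Delta$ lies between $F(0)-F^*$ and $\kappa(F(0)-F^*)$, so $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs suffice. ∎

## Appendix B. Proof of Theorem 2

We use the coordinates $u=P^{1/2}x$, in which $\sum_i\frac12\|x_{S(i)}\|^2=\frac12\|u\|^2$. The main instance is a smoothed maximum of affine functions, following [18]. Simulating its oracle by queries to hidden bits follows the approach of [19].

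### B.1 The Term $N$

Choose $m(i)\in S(i)$ and independent uniform signs $s_i$. Let

$$f_i=\tfrac12\|x_{S(i)}\|^2-s_iu_{m(i)}.$$

Then $u_m^*=\sum_{i:m(i)=m}s_i$, $F-F^*=\frac12\|u-u^*\|^2$, and $\mathbb E[F(0)-F^*]=N/2$.

Fix the server's random seed. A transcript is determined by the round, client and sign of each upload, so there are at most $(2RN+1)^T$ transcripts. Every answer and every upload constrains a single sign. Hence the sign vectors producing a given transcript form a subcube.

If this subcube fixes $d$ signs, its probability is $2^{-d}$. So $\mathbb Ed$ equals the entropy of the transcript and is at most $T\log_2(2RN+1)$. Given the transcript, the free signs force an expected error of at least $(N-d)/2$. Averaging over the seed and using accuracy gives

$$T\log_2(2RN+1)\ge(1-\epsilon)N. \tag{8}$$

### B.2 The Hard Instance for $\nu$

Take the sets $B_i$ of Lemma 1(b) for $J=[N]$, and let $K=\sum_i|B_i|\ge\nu/2$. We may assume $K\ge1$. For a nonempty $B_i$, write $k=|B_i|$, $q=4k$ and $L=k^2/2$.

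Give each $m\in B_i$ the *cells* $(m,0),\dots,(m,q-1)$. Mark each cell independently with probability $1/q$, which we call its *weight*. Let $b_m=1-t/q$ if $(m,t)$ is the first marked cell of $m$, and let $b_m=0$ if there is none. Define

$$\phi_i(u)=\max\Big\{\sum_{m\in B_i}w_m(u_m+b_m)-\frac{\|w\|^2}{2L}\ :\ w\in\mathbb R_+^{B_i},\ \sum_mw_m\le k\Big\}.$$

Set $f_i=\frac12\|x_{S(i)}\|^2+\phi_i$, with $\phi_i=0$ if $B_i=\emptyset$. The function $\phi_i$ is convex and $L$-smooth in $u$. Since $Ln_m\le\kappa/2$ on $B_i$, Assumption 1 holds.

The minimizer is $u_m^*=-\frac L{L+1}b_m$ on each $B_i$ and $0$ elsewhere. Indeed, at this point the unconstrained maximizer $w=-u^*_{B_i}$ is feasible, so the gradient of $F$ vanishes. Also $F^*\ge0$, $F(0)\le K$ and $L/(L+1)\ge1/3$.

**Lemma 6.** *A deterministic selection protocol with at most $T\le K/200$ uploads achieves $F(\hat x)-F^*<K/23040$ with probability at most $3e^{-K/80}$.*

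*Proof.* Consider an upload from a client with $B_i\neq\emptyset$ at a point $u$, and put $v_m=u_m+b_m$. The maximizer has the form $w_m=L\max\{v_m-\theta,0\}$ for some $\theta\ge0$. Since every $w_m\le k$, we have $\theta\ge\max_jv_j-2/k$. The upload can therefore be computed from the $b_m$ on any set containing all $m$ with $v_m\ge\max_jv_j-2/k$.

We simulate the upload by opening cells. Give cell $(m,t)$ the score $u_m+1-t/q$.

- In the *search phase*, open the unopened cells of this block in decreasing order of score, until a marked cell is opened or none remain.
- If a marked cell of score $\mu$ was opened, also open all remaining cells of score at least $\mu-2/k$. This opens at most $9$ cells per parameter, of total weight at most $9/4$.

If no new mark was found, the whole block is known. Otherwise $\max_jv_j\ge\mu$, and the opened cells determine every $b_m$ with $v_m\ge\mu-2/k$. In both cases they determine the upload.

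Let $X$ be the total weight opened during the run, and let $Y$ be the number of marks opened. Let $X_1$ and $Y_1\le T$ be their parts from search phases. For a Bernoulli$(p)$ variable $\xi$, we have $\mathbb Ee^{p/2-\xi}\le1$ and $\mathbb Ee^{\xi-2p}\le1$. Thus $e^{X_1/2-Y_1}$ and $e^{Y-2X}$ are supermartingales as cells are opened. Except with probability $2e^{-K/80}$,

$$X\le2T+\frac K{40}+\frac{9T}4\le\frac K{20},\qquad Y\le2X+\frac K{80}.$$

Call $m\in\bigcup_iB_i$ *undecided* if at most half of its cells are open and none of those is marked. On the event above, at least $K-Y-2X\ge K/2$ parameters are undecided.

Condition on the opened cells, which fixes the output $\hat u$. The unopened cells retain their independent laws. For an undecided $m$,

$$\Pr(b_m=0)\ge(1-1/q)^q>\tfrac15,\qquad \Pr(b_m\ge\tfrac14)\ge1-(1-1/q)^{q/4}>\tfrac15.$$

The first event gives $u_m^*=0$ and the second gives $u_m^*\le-1/12$. So $|\hat u_m-u_m^*|\ge1/24$ with probability at least $1/5$, independently over $m$. By the Chernoff bound, this holds for at least $K/20$ parameters except with probability $e^{-K/80}$. In that case

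$$F(\hat x)-F^*\ge\tfrac12\|\hat u-u^*\|^2\ge K/23040.\qquad∎$$

### B.3 Completing the Proof of Theorem 2

Suppose $T\le K/200$, and fix the seed of the triggered protocol. The *pattern* of a run is its list of (round, uploading client) pairs. There are at most $(RN+1)^T$ patterns.

Each pattern defines a selection protocol: run the server as if the answers followed that pattern, and output $0$ if its behavior becomes undefined. On every instance, the real output equals the output of one of these protocols. By Lemma 6, the real error is below $K/23040$ with probability at most $3(RN+1)^Te^{-K/80}$.

Accuracy and Markov's inequality make this probability, averaged over the seed, at least $3/4$. Hence either $K<200T$ or $K\le80\,(T\ln(RN+1)+\ln4)$. Together with (8), which also gives $T\ge1$, this proves the theorem. ∎

## Appendix C. Proof of Theorem 3

Let $H=\sum_iH_i$ and $b=\sum_ib_i$. Cauchy–Schwarz gives $pp^\top\preceq U_i$ in line 5. Algorithm 2 therefore preserves

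$$0\preceq U_i\preceq\kappa I_i,\qquad \hat H+\sum_iU_i=H,\qquad P\preceq\hat H\preceq H\preceq\kappa P.$$

### C.1 Counting the Rank-One Updates

**Lemma 7.** *In every run, $\sum_{i\in J}\tau_i\le|J|+\nu(J)\log_2\kappa$ for all $J\subseteq[N]$.*

*Proof.* Fix any $C\subseteq[M]$, with complement $\bar C$. Consider

$$d_C=\det\hat H/\det\hat H_{\bar C\bar C},$$

where empty determinants equal $1$. This is the determinant of the Schur complement of $\hat H$ on $C$. Schur complements are monotone in the positive semidefinite order. So $d_C$ never decreases, and it grows by a total factor of at most $\kappa^{|C|}$.

Consider the $k$-th update of client $i$, where $k>t_i(C)$. Cauchy–Schwarz gives

$$p^\top\hat H^{-1}p\ge\frac{(p^\top v)^2}{v^\top\hat Hv}=\rho>3k^2.$$

The vector $p$ is supported on $S(i)$ and has $\|p\|^2\le\kappa$. Also $\kappa/n_m<k^2$ on $S(i)\setminus C$. Hence

$$p_{\bar C}^\top(\hat H_{\bar C\bar C})^{-1}p_{\bar C}\le\sum_{m\notin C}p_m^2/n_m\le k^2.$$

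By the matrix determinant lemma, this update multiplies $d_C$ by at least $(1+3k^2)/(1+k^2)\ge2$. There are thus at most $|C|\log_2\kappa$ such updates, and

$$\sum_{i\in J}(\tau_i-1)\le\sum_{i\in J}t_i(C)+|C|\log_2\kappa.$$

Choose $C$ optimal for $J$ in Lemma 1(a). ∎

For a positive semidefinite $M\times M$ matrix, $O(\log(M/\delta))$ power iterations from a standard Gaussian start give a Rayleigh quotient of at least half the top eigenvalue, with probability at least $1-\delta$ [22]. Line 3 applies this method to $\hat H^{-1/2}U_i\hat H^{-1/2}$. Since $\rho\le\kappa$, it runs at most $2N\kappa$ times, and we take $\delta=\epsilon/(8N\kappa)$. Later updates only increase $\hat H$. So with probability at least $1-\epsilon/4$, the final matrices satisfy

$$U_i\preceq6\tau_i^2\hat H\quad\text{for all }i. \tag{9}$$

### C.2 The Accelerated Stage

We apply accelerated coordinate descent [7, 8] to a dual problem, and include its short analysis. For $w=(w_1,\dots,w_N)$ with $w_i\in\mathbb R^{S(i)}$, put

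$$x(w)=\hat H^{-1}\Big(b-\sum_iU_i^{1/2}w_i\Big),\qquad \Gamma(w)=\tfrac12\|w\|^2+\tfrac12\|x(w)\|_{\hat H}^2.$$

The block gradient is $\nabla_i\Gamma(w)=w_i-U_i^{1/2}x(w)$. The minimizer $w^*$ therefore satisfies $Hx(w^*)=b$, and

$$\Gamma(w)-\Gamma(w^*)=\tfrac12\|w-w^*\|^2+\tfrac12\|x(w)-x^*\|_{\hat H}^2. \tag{10}$$

The function $\Gamma$ is $1$-strongly convex. Under (9), it is $9\tau_i^2$-smooth in block $i$.

Let $\theta=1/(3\sum_j\tau_j)$, and start from $w=v=0$. In each iteration, draw $i$ with probability $3\theta\tau_i$ and set

$$y=\frac{w+\theta v}{1+\theta},\qquad w^+=y-\frac{\nabla_i\Gamma(y)}{9\tau_i^2},\qquad v^+=(1-\theta)v+\theta y-\frac{\nabla_i\Gamma(y)}{3\tau_i}.$$

The server stores only the vectors $U_j^{1/2}w_j$ and $U_j^{1/2}v_j$. Updating them requires the single product $U_ix(y)$, which costs one upload.

Assume (9), and let $\mathcal E=\Gamma(w)-\Gamma(w^*)+\frac12\|v-w^*\|^2$. The step from $y$ to $w^+$ decreases $\Gamma$ by at least $\|\nabla_i\Gamma(y)\|^2/(18\tau_i^2)$. This cancels the squared-gradient term in $\frac12\|v^+-w^*\|^2$. Using $\theta(v-y)=y-w$, we obtain

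$$\begin{aligned}\mathbb E\,\mathcal E^+\le{}&(1-\theta)\Big[\Gamma(y)+\langle\nabla\Gamma(y),w-y\rangle+\tfrac12\|v-w^*\|^2\Big]\\&+\theta\Big[\Gamma(y)+\langle\nabla\Gamma(y),w^*-y\rangle+\tfrac12\|y-w^*\|^2\Big]-\Gamma(w^*)\ \le\ (1-\theta)\mathcal E.\end{aligned}$$

Initially $\mathcal E\le2\Gamma(0)\le\|b\|_{P^{-1}}^2\le2\kappa(F(0)-F^*)$. By (10), $F(x(w))-F^*\le\kappa\mathcal E$. So for a large absolute constant $c$, running $\lceil c\mathcal L/\theta\rceil$ iterations gives expected relative error at most $\epsilon/2$.

Draw all indices in advance, and return $0$ at once if some client occurs more than twice its expected number of times. By the Chernoff bound, this has probability at most $Ne^{-c\mathcal L}\le\epsilon/4$. Otherwise, run the iteration and use one more upload per client to return the better of $x(w)$ and $0$.

The relative error never exceeds $1$, so its expectation is at most $\epsilon/4+\epsilon/4+\epsilon/2=\epsilon$. Client $i$ uploads $O(\tau_i\mathcal L)$ times in every run, and Lemma 7 completes the proof. ∎

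## Appendix D. Proof of Theorem 4

We adapt the Wishart method of Braverman et al. [17]. Let $\mathcal W(k,n)$ be the law of $ZZ^\top$, where $Z$ is a $k\times n$ standard Gaussian matrix. For a $k\times k$ matrix $\mathsf W\succeq0$, define

$$\phi(u)=\tfrac12\|u\|^2+1000k\,u^\top\mathsf Wu-ku_1.$$

### D.1 One Block

**Lemma 8.** *Let $k\ge1000$ and $\mathsf W\sim\mathcal W(k,k-1)$.*

*(a) Each of the events $\|\mathsf W\|\le9k$ and $\min\phi\le-k/200$ has probability at least $0.9$.*

*(b) $\mathbb E[\phi(0)-\min\phi]\le2k$.*

*(c) An algorithm using at most $k/1000$ adaptive products with $\mathsf W$ finds $\hat u$ with $\phi(\hat u)\le-k/400$ with probability at most $0.2$.*

*Proof.* (a) The standard Gaussian norm bound gives $\Pr(\|Z\|>3\sqrt k)\le e^{-k/2}$. A unit null vector $w$ of $\mathsf W$, with a random sign, is uniform on the sphere. Minimizing along $w$ gives $\min\phi\le-k^2w_1^2/2$. The density of $w_1$ is at most $\sqrt{k/(2\pi)}$, so $\Pr(kw_1^2<1/100)\le0.08$.

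(b) Append three Gaussian columns to $Z$ to obtain $\mathsf W'\sim\mathcal W(k,k+2)$, for which $\mathbb E(\mathsf W')^{-1}=I$. The difference $(I+2000k\mathsf W)^{-1}-(I+2000k\mathsf W')^{-1}$ has rank at most $3$ and norm at most $1$. By rotation invariance,

$$\mathbb E[\phi(0)-\min\phi]=\frac k2\,\mathbb E\operatorname{tr}(I+2000k\mathsf W)^{-1}\le\frac k2\Big(3+\frac1{2000}\Big).$$

(c) Fix the algorithm's seed. Let it make one extra product, so that its transcript determines $\phi(\hat u)$. We may assume that it makes exactly $t=\lfloor k/500\rfloor$ products.

Under $\mathcal W(k,n)$, rotate the first query to the first basis vector. Then $\mathsf W=ll^\top+(0\oplus\mathsf W_1)$. Here $l_1^2\sim\chi_n^2$, the other entries of $l$ are standard Gaussian, $\mathsf W_1\sim\mathcal W(k-1,n-1)$, and all of these are independent. The product reveals $l$, and later products reduce to products with $\mathsf W_1$.

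By induction, the transcript is a function of independent variables $\chi_n^2,\dots,\chi_{n-t+1}^2$ and standard Gaussian vectors. This function does not depend on $n$. Since $(\ln\Gamma)''(a)\le1/a+1/a^2$ for Euler's gamma function,

$$\mathrm{KL}(\chi_j^2\,\|\,\chi_{j+3}^2)\le\tfrac98\big(2/j+4/j^2\big)\le5/j\qquad(j\ge2).$$

The transcript laws for $n=k-1$ and $n=k+2$ thus have divergence at most $10t/k\le1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

For $n=k+2$, we have $\min\phi\ge-k(\mathsf W^{-1})_{11}/4000$. By Markov's inequality, a point with $\phi\le-k/400$ then exists with probability at most $0.1$. This proves (c). ∎

### D.2 Completing the Proof of Theorem 4

Let $T$ be the supremum, over quadratic instances, of the expected number of uploads from $J$. First use the instance of Appendix B.1 with linear terms only for clients in $J$. The signs of clients that never upload remain independent and uniform. So $(|J|-T)/2\le\epsilon|J|/2$, and $T\ge|J|/2$.

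Next take the sets $B_i$ of Lemma 1(b) for $J$. Shrink each to size $k_i=\lfloor|B_i|/200\rfloor$, and discard those with $k_i<1000$. The remaining total size satisfies

$$K=\sum_ik_i\ge\nu(J)/400-1000|J|.$$

For each remaining block, draw $\mathsf W_i\sim\mathcal W(k_i,k_i-1)$ independently. Let $u^{(i)}$ be the restriction of $P^{1/2}x$ to that block. If $\|\mathsf W_i\|\le9k_i$, set

$$f_i=\tfrac12\|x_{S(i)}\|^2+1000k_i\,u^{(i)\top}\mathsf W_iu^{(i)}-k_iu^{(i)}_1.$$

All other clients get $f_i=\frac12\|x_{S(i)}\|^2$. Assumption 1 holds because $18000k_i^2n_m\le\kappa/2$ on each block. The objective separates over the blocks, and Lemma 8(b) gives $\mathbb E[F(0)-F^*]\le2K$.

Let $T_i$ count the uploads of client $i$. Simulate the server and the other clients, answer client $i$ by the displayed formula using products with $\mathsf W_i$, and abort if more than $k_i/1000$ products are needed. Lemma 8(c) applies to this simulation. It agrees with the real run when $\|\mathsf W_i\|\le9k_i$ and $T_i\le k_i/1000$.

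By Lemma 8 and Markov's inequality, the error in block $i$ is therefore at least $k_i/400$ with probability at least $0.6-1000\,\mathbb ET_i/k_i$. Summing over the blocks gives

$$\frac{0.6K-1000T}{400}\le\mathbb E[F(\hat x)-F^*]\le2\epsilon K.$$

Hence $T\ge K/2000$. Together with $T\ge|J|/2$, this gives $T=\Omega(|J|+\nu(J))$. ∎

## Appendix E. Proof of Corollary 1

A protocol with $T$ uniform contacts is a selection protocol in which each client uploads at most $T/N$ times in expectation. Theorem 4 with $J=\{i\}$ gives the lower bound.

For the upper bound, let $\bar\tau=1+\max_i\nu(\{i\})\log_2\kappa$. Run lines 1–5 of Algorithm 2 separately for each client, each with its own matrix $\hat H$ starting at $P$. These runs can be interleaved in any order. The proof of Lemma 7 gives $\tau_i\le\bar\tau$. By the Chernoff bound, $O(N\bar\tau\mathcal L)$ uniform contacts complete all runs, except with probability $\epsilon/8$.

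Now add all the rank-one terms to $P$. The resulting $\hat H$ dominates each client's own matrix, so (9) holds except with probability $\epsilon/4$. Run the iteration of Appendix C.2 with every $\tau_i$ replaced by $\bar\tau$ and without the check on index counts. Its sampling is uniform, and it uses $O(N\bar\tau\mathcal L)$ contacts.

Another $O(N\mathcal L)$ contacts complete the final comparison with $0$, except with probability $\epsilon/8$. Return $0$ if any stage is incomplete. The expected relative error is at most $\epsilon/8+\epsilon/4+\epsilon/8+\epsilon/2=\epsilon$. ∎
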